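Claude

*Autonomous unpublished manuscript*

*Research Article*

# A Critical Dimension for the Inertial Perturbed Projection Algorithm with Nested Supersets

This paper studies the inertial perturbed projection algorithm of Dang, Gao, and Han (2012) for a consistent split feasibility problem in $R^n$. The two sets are approximated by decreasing sequences of supersets, and no summability is imposed on the perturbations or on the inertial terms. The admissible inertia then depends on $n$. For the algorithm without relaxation and with step size $1/\|A\|^2$, we construct a nonconvergent example in $R^6$ for each constant inertial parameter $\theta\in(\sqrt5-2,1)$, and we prove convergence for every $\theta\in[0,1)$ when $n\le5$. Neither the number $\sqrt5-2$ nor the dimension six can be lowered. The example extends to all constant relaxation parameters in $(0,1]$ and step sizes in $(0,2/\|A\|^2)$, and shows that the known sufficient bound on the inertia is sharp for $n\ge6$. The convergence theorem extends under an explicit inequality between the parameters.

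## 1. Introduction

Given a nonzero real $m\times n$ matrix $A$ and closed convex sets $C\subset R^n$, $Q\subset R^m$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$S=\{x\in C: Ax\in Q\}. \tag{1.1}$$
We always assume $S\neq\emptyset$. Write $P_K$ for the projection onto $K$, and put $L=\|A\|^2$. Byrne's CQ algorithm [2] iterates $P_C(I-\gamma A^T(I-P_Q)A)$ with $\gamma\in(0,2/L)$. When the projections are expensive, Zhao and Yang [3] use instead
$$N_k=P_{C_k}\left(I-\gamma A^T(I-P_{Q_k})A\right), \tag{1.2}$$
where $C_k\to C$ and $Q_k\to Q$ in the sense of Mosco. The motivating case is that of supersets which are easier to project onto; see Santos and Scheimberg [4].

Dang, Gao, and Han [5] added inertia. With a constant relaxation parameter $\alpha$, their algorithm reads
$$y^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=(1-\alpha)y^k+\alpha N_k(y^k),\qquad k\ge0, \tag{1.3}$$
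where $0\le\theta_k\le\theta<1$. They take $\alpha\in(0,1)$, and we also allow $\alpha=1$. Their analysis uses two summability hypotheses. The errors of the sets must be summable, and a safeguard enforces $\theta_k\|x^k-x^{k-1}\|\le1/k^2$.

For supersets, both hypotheses can be removed if the inertia is small. Let $\theta^*$ be the unique root in $(0,1)$ of
$$2\alpha(1-\theta+2\theta^2)=(4-\gamma L)(1-\theta)^2. \tag{1.4}$$
A theorem of Maulén, Fierro, and Peypouquet [6] gives convergence for $\theta_k\equiv\theta<\theta^*$. For $\alpha=\gamma L=1$ this means $\theta<\sqrt5-2\approx0.236$. Cortild and Peypouquet [7] tested the underlying bound numerically on rotations and found it nearly tight for general nonexpansive operators. The CQ operator is better behaved: with exact sets and $\alpha=\gamma L=1$, every $\theta<1$ is admissible.

In this paper we ask which of these two ranges is correct when the supersets are *nested*, as they are when cuts are added and never discarded. Our results are as follows.

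1. Let $n\ge6$. For all $\alpha\in(0,1]$, $\gamma L\in(0,2)$, and constant $\theta\in(\theta^*,1)$, there is an SFP with nested polyhedral supersets on which (1.3) does not converge (Theorem 3.5).
2. Let $n\le5$, with $m$ arbitrary. Then (1.3) converges to a solution for all nested supersets and all $\theta_k\in[0,\theta]$, provided that
$$(1+\theta)\max\{1,\gamma L\}<2\alpha \tag{1.5}$$
(Theorem 4.2).

For $\alpha=\gamma L=1$, the critical inertia is therefore $1$ up to dimension five and $\sqrt5-2$ from dimension six on. The jump also occurs with relaxation. For $\alpha=0.9$ and $\gamma L=1$, all $\theta<0.8$ are admissible when $n\le5$, whereas $\theta^*<0.275$. We know of no earlier result in which the admissible inertia for nested supersets depends on the dimension.

The closest counterexample known to us is that of De Bernardi and Miglierina [8, Example 4.4], where perturbed alternating projections oscillate along a segment of solutions. It has no inertia, and its approximating sets cut off solutions. Our sets contain all solutions, so the same sets give convergence when $\theta=0$.

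We borrow several ideas. Counting caps of convex bodies goes back to Dudley [9] and Bronshtein and Ivanov [10]. Argue, Gupta, and Molinaro [11] built nested sets by removing disjoint caps, in the context of convex body chasing. Turning a vector by many projections with little loss of norm is familiar from Hundal's example [12].

Section 2 collects preliminaries. Section 3 constructs the example in $R^6$, and Section 4 proves convergence for $n\le5$.

## 2. Preliminaries

We write $\Delta_k=x^k-x^{k-1}$ and $(t)_+=\max\{t,0\}$, and $B(x,r)$ denotes a closed ball.

*Definition 2.1.* Sequences $\{C_k\}$ and $\{Q_k\}$ of closed convex sets are *nested supersets* if $C_{k+1}\subset C_k$, $Q_{k+1}\subset Q_k$, $\bigcap_kC_k=C$, and $\bigcap_kQ_k=Q$.

Such sequences are Mosco-convergent to $C$ and $Q$. The first lemma is needed only to see that our example is sharp.

**Lemma 2.2** (see [6]). *For nested supersets and $\theta_k\equiv\theta\in[0,\theta^*)$, the sequence (1.3) converges to a point of $S$, in every dimension.*

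*Proof.* By [6, Theorem 6 and Remark 5], the inertial iteration $x^{k+1}=(1-\kappa)y^k+\kappa T_ky^k$, with $\kappa\in(0,1)$, converges to a common fixed point under three conditions:

- the $T_k$ are quasi-nonexpansive and have a common fixed point;
- $u^k\to u$ and $u^k-T_ku^k\to0$, along a subsequence, force $u$ to be such a point;
- $\kappa(1-\theta+2\theta^2)<(1-\theta)^2$.

The operator $N_k$ is $2/(4-\gamma L)$-averaged [6, Section 4.3], so (1.3) has this form with $\kappa=2\alpha/(4-\gamma L)$. Each $N_k$ fixes $S$, and the $N_k$ converge pointwise to the CQ operator, whose fixed point set is $S$. This gives the first two conditions. The third is $\theta<\theta^*$. □

The next estimate is a form of the standard argument of Alvarez and Attouch [13].

**Lemma 2.3.** *For nested supersets and $z\in S$, put $G_k(z)=\|y^k-z\|^2-\|x^{k+1}-z\|^2$. Then $G_k(z)\ge0$, and for $0\le i\le M$,*
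$$\|x^{M+1}-z\|^2+\sum_{k=i}^MG_k(z)\le\frac1{1-\theta}\Big(\|x^i-z\|^2+2\sum_{k=i}^M\|\Delta_k\|^2\Big). \tag{2.1}$$
*If $\sum_k\|\Delta_k\|^2<\infty$, then $\|x^k-z\|$ converges.*

*Proof.* We have $G_k(z)\geq 0$ because $N_k$ is nonexpansive and fixes $z$. With $\phi_k=\|x^k-z\|^2$, expanding $\|y^k-z\|^2$ gives
$$\phi_{k+1}-\phi_k+G_k(z)=\theta_k(\phi_k-\phi_{k-1})+\theta_k(1+\theta_k)\|\Delta_k\|^2. \tag{2.2}$$
Hence $\pi_k=(\phi_k-\phi_{k-1})_+$ satisfies $\pi_{k+1}\le\theta\pi_k+2\|\Delta_k\|^2$, and so
$$(1-\theta)\sum_{k=i}^M\pi_k\le\phi_i+2\sum_{k=i}^M\|\Delta_k\|^2.$$
Summing (2.2) now yields (2.1). If $\sum\|\Delta_k\|^2<\infty$, then $\sum\pi_k<\infty$, and $\phi_k$ converges. □

**Lemma 2.4.** *Let $H$ be a closed half-space, $\lambda\in(0,2)$, and $\theta\in[0,1)$. Let $y^k=x^k+\theta\Delta_k$, $x^{k+1}=y^k+\lambda(P_Hy^k-y^k)$, and $d_k=\operatorname{dist}(y^k,H)$. Then $\{x^k\}$ converges to a point of $H$, and*
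$$\sum_{k\ge0}(d_k+\|\Delta_k\|)\le c(\theta,\lambda)\,(d_0+\|\Delta_0\|). \tag{2.3}$$

*Proof.* Let $v$ be the outer unit normal of $H$. Then $\Delta_{k+1}=\theta\Delta_k-\lambda d_kv$, so $\langle v,\Delta_k\rangle\le\theta^k\|\Delta_0\|$. Since $y^{k+1}=y^k-\lambda d_kv+\theta\Delta_{k+1}$, we get
$$d_{k+1}\le(1-\lambda)_+d_k+\theta^{k+2}\|\Delta_0\|,\qquad\|\Delta_{k+1}\|\le\theta\|\Delta_k\|+\lambda d_k.$$
Summing these inequalities in turn gives (2.3), and convergence to a point of $H$ follows. □

## 3. The Nonconvergent Example in Dimension Six

Throughout this section, $A:R^6\to R^7$ is given by $Ax=(x,0)$, so $L=1$. We fix $\alpha\in(0,1]$, $\gamma\in(0,2)$, and $\theta_k\equiv\theta\in(\theta^*,1)$. Points of $R^6$ are written $(\xi,\zeta)\in R^5\times R$. The limit problem will be
$$C=S=\{0\}\times[-2,2],\qquad Q=S\times[0,\infty). \tag{3.1}$$

The construction uses two kinds of moves. In a fast move, the iterate is pushed through an angle of order $\delta$, and inertia increases $\|\xi\|^2$ by a relative amount of order $\delta^2$. A slow move carries the iterate to a place that has not yet been cut, and converts this gain into motion along $S$. There is room for about $\delta^{-5/2}$ fast moves, so their total effect can be made large.

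Let $e$ be the fifth unit vector of $R^5$. For a unit vector $\omega\perp e$ and an angle $\varphi$, put
$$u(\varphi,\omega)=e\cos\varphi+\omega\sin\varphi,\qquad v(\varphi,\omega)=-e\sin\varphi+\omega\cos\varphi.$$
We call the half-space $W(\varphi,\omega)=\{(\xi,\zeta):\langle\xi,v(\varphi,\omega)\rangle\le0\}$ a *wall*. Let $\Gamma_j\subset R^5$ be the closed circular cone with axis $e$ and half-angle $\varphi_j=\pi/(4j)$. For a closed convex cone $\Gamma\subset\Gamma_1$ and $r>0$, put
$$K(\Gamma,r)=\{(\xi,\zeta):\xi\in\Gamma,\ \xi_5\le r,\ |\zeta|\le2\}.$$

A *state* consists of the current polyhedra $C'\subset R^6$, $Q'\subset R^7$ and the last two iterates. A *cut along* a half-space $H=\{x:\langle v,x\rangle\le b\}$ intersects $C'$ with $H$, or intersects $Q'$ with one of
$$H\times R,\qquad H^\varepsilon=\{(x,t):t\ge\varepsilon(\langle v,x\rangle-b)\}\quad(\varepsilon>0). \tag{3.2}$$
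Both sets in (3.2) contain $H\times[0,\infty)$ and are stable under increasing $t$.

*Definition 3.1.* Let $K$ be compact and convex, and let $p\in K$. A state is *$\tau$-close* to $(K,p)$ if $K\subset C'$, $K\times[\tau,\infty)\subset Q'$, and the last two iterates lie in $B(p,\tau)$.

Let $K'\subset K$, and let $\mathcal H$ be a finite family of half-spaces. We write $(K,p)\to(K',p')$ *along* $\mathcal H$ if for each $\tau'>0$ there is $\tau>0$ with the following property. From any state $\tau$-close to $(K,p)$, finitely many iterations and cuts along members of $\mathcal H$ lead to a state $\tau'$-close to $(K',p')$, with all iterates staying within distance $1$ of $K$.

This relation is transitive: take the union of the families, and choose the tolerances backwards. Note that $\mathcal H$ does not depend on $\tau'$.

**Lemma 3.2.** *For $0\le k<T$, let $E_k$ be a half-space or $R^6$, and let $F_k$ be of the form (3.2). Call the iteration (1.3) with sets $E_k,F_k$ and $x^{-1}=x^0=p$ the model run. Suppose that, at each step $k$ of this run,*

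(1) *the projection onto $E_k$ lies in $K\cap E_0\cap\dots\cap E_k$;*

(2) *the projection onto $F_k$ lies in $(K\times[0,\infty))\cap F_0\cap\dots\cap F_k$.*

*Start instead from a state $\tau$-close to $(K,p)$, and use $C_k=C'\cap E_0\cap\dots\cap E_k$ and $Q_k=Q'\cap F_0\cap\dots\cap F_k$. Then the first $T$ iterates tend to those of the model run as $\tau\to0$, uniformly over such states.*

*Proof.* By (1), $P_{C_k}$ and $P_{E_k}$ agree at the input of the model run. Let $a$ be the model input of $P_{F_k}$, and let $w=P_{F_k}a$. By (2), $w'=w+(0,\tau)\in Q_k$. Since $Q_k\subset F_k$,
$$\|P_{Q_k}a-w\|^2\le\|a-P_{Q_k}a\|^2-\|a-w\|^2\le\|a-w'\|^2-\|a-w\|^2\le\tau(2\|a-w\|+\tau).$$
The claim follows by induction on $k$, because projections are nonexpansive. □

We first construct the slow moves.

**Lemma 3.3.** (a) *Let $p,p'\in K$ satisfy $\langle p-p',z-p'\rangle<0$ for all $z\in S$. Then $(K,p)\to(K,p')$ along $H=\{x:\langle p-p',x-p'\rangle\le0\}$.*

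(b) *Let $K=K(\Gamma,r)$, and let $p=(\xi,\zeta)$ and $p'=(\xi',\zeta')$ be points of $K$ with*
$$0<\|\xi'\|<\|\xi\|\le r,\qquad 8|\zeta-\zeta'|<\|\xi\|^2-\|\xi'\|^2. \tag{3.3}$$
*Then $(K,p)\to(K,p')$ along half-spaces that contain $S$ in their interiors.*

*Proof.* (a) Put $v=p-p'$, and consider the model run with $E_k=R^6$ and $F_k=H^\varepsilon$. Its iterates are $x^k=p'+q_kv$ and $y^k=p'+\hat q_kv$, where $q_{-1}=q_0=1$ and
$$\hat q_k=q_k+\theta(q_k-q_{k-1}),\qquad q_{k+1}=\hat q_k-\alpha\gamma\nu(\hat q_k)_+,\qquad\nu=\frac{\varepsilon^2\|v\|^2}{1+\varepsilon^2\|v\|^2}.$$
For small $\varepsilon$, the linear recurrence $q_{k+1}=(1-\alpha\gamma\nu)\hat q_k$ has characteristic roots $0<\mu_2<\mu_1<1$, near $\theta$ and $1$. Its solution satisfies $q_{k+1}-\mu_2q_k=\mu_1^{k+1}(1-\mu_2)>0$. Thus $q_k>0$ and $\hat q_k>0$, so this solution describes the model run. Moreover, $q_k$ decreases to $0$, and $\hat q_k\le1$.

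The projection onto $F_k$ is $(y^k-\nu\hat q_kv,t)$ with $t\ge0$, and the projection onto $E_k$ is $y^k-\gamma\nu\hat q_kv$. For small $\varepsilon$, both of these points of $R^6$ lie in $[p',p]\subset K$.

Given $\tau'$, take $\varepsilon$ so small that also $K\times[\tau',\infty)\subset H^\varepsilon$. Run the model until its last two iterates lie in $B(p',\tau'/2)$, and apply Lemma 3.2 with a small $\tau\le\tau'$.

(b) Define a smooth path $p(s)=(\xi(s),\zeta(s))$, $0\le s\le1$, from $p$ to $p'$ as follows. The vector $\xi(s)$ has the direction of $(1-s)\xi+s\xi'$, and both $\|\xi(s)\|^2$ and $\zeta(s)$ are affine in $s$. This path lies in $K$. For $z\in S$,
$$\frac d{ds}\|p(s)-z\|^2\le\|\xi'\|^2-\|\xi\|^2+8|\zeta-\zeta'|<0.$$
Hence consecutive points of a sufficiently fine subdivision satisfy the hypothesis of (a). □

The fast move is the only place where we use $\theta>\theta^*$.

**Lemma 3.4.** *There are $b,\delta_0>0$, depending only on $\alpha,\gamma,\theta$, with the following property. Let $0<\delta<\delta_0$, $\rho>0$, and $p=(\rho u(\varphi,\omega),\zeta)$, and suppose that*
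$$B(\rho u(\varphi,\omega),b\delta\rho)\times\{\zeta\}\subset K.$$
*Then $(K,p)\to(K',p')$ along finitely many walls $W(\psi,\omega)$ with $\psi\in[\varphi-b\delta,\varphi]$. Here $K'$ is the intersection of $K$ with these walls, and $p'=(\xi',\zeta)\in K'$ satisfies*
$$\rho^2(1+\delta^2)\le\|\xi'\|^2\le4\rho^2. \tag{3.4}$$

*Proof.* Projections onto these walls preserve the plane $\operatorname{span}\{e,\omega\}\times\{\zeta\}$. Identify it with the complex plane so that $(s\rho u(\varphi-\psi,\omega),\zeta)$ becomes $s\exp(i\psi)$. Then $p=1$, and $W(\varphi-\psi,\omega)$ becomes
$$H(\psi)=\{x:\operatorname{Im}(\exp(-i\psi)x)\ge0\}.$$
We describe a model run in which each $E_k$ is a wall and each $F_k$ is a wall times $R$. Fix an integer $T$. The constants in $O(\cdot)$ may depend on $T$.

*Steps $0\le k<T$.* Put $\psi_k=\arg y^k$. Use $H(\psi_k+\delta)$ for $F_k$ and $H(\psi_k+2\delta)$ for $E_k$. The operator $I-\gamma A^T(I-P_{F_k})A$ multiplies $y^k$ by
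$$1-\gamma+\gamma\exp(i\delta)\cos\delta=1+i\gamma\delta-\gamma\delta^2+O(\delta^3).$$
This number has argument less than $2\delta$ for small $\delta$. Projecting onto $E_k$ therefore gives $(1+2i\delta-(4-\gamma)\delta^2+O(\delta^3))y^k$. Thus $x^{k+1}=\mu y^k$, where
$$\mu=1+2i\alpha\delta+O(\delta^2),\qquad1-|\mu|^2=2\alpha(4-\gamma-2\alpha)\delta^2+O(\delta^3). \tag{3.5}$$
From $\Delta_{k+1}=\theta\Delta_k+(\mu-1)y^k$ we obtain, for $k\le T$,
$$y^k=1+O(\delta),\qquad\Delta_k=2i\alpha\delta\,\frac{1-\theta^k}{1-\theta}+O(\delta^2). \tag{3.6}$$
Since $y^{k+1}-y^k=(\mu-1)y^k+\theta\Delta_{k+1}$, it follows that $0=\psi_0<\dots<\psi_T$ for small $\delta$.

*Steps $k\ge T$.* Use $H=H(\psi_T+2\delta)$ for both sets. The iteration is then that of Lemma 2.4, with $\lambda=\alpha\max\{1,\gamma\}$. For small $\delta$ we have $d_T\le3\delta$ and $|\Delta_T|\le3\delta/(1-\theta)$. Hence $x^k$ converges to a point $p'\in H$. The boundary of $H$ passes through $0$, so
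$$\sum_{k\ge T}\left(|y^k|^2-|x^{k+1}|^2\right)=\lambda(2-\lambda)\sum_{k\ge T}d_k^2\le c_0\delta^2, \tag{3.7}$$
where $c_0$ is independent of $T$.

Sum the identity (2.2), with $z=0$, over all $k$. By (3.5)–(3.7),
$$(1-\theta)(|p'|^2-1)\ge\delta^2\left[\sum_{k<T}\left(\frac{4\alpha^2\theta(1+\theta)(1-\theta^k)^2}{(1-\theta)^2}-2\alpha(4-\gamma-2\alpha)\right)-c_0\right]+O(\delta^3).$$
As $k\to\infty$, the summand tends to
$$\frac{2\alpha}{(1-\theta)^2}\left[2\alpha(1-\theta+2\theta^2)-(4-\gamma)(1-\theta)^2\right],$$
which is positive because $\theta>\theta^*$. Fix $T$ so that the coefficient of $\delta^2$ is at least $2$. Then $|p'|^2\ge1+\delta^2$ for all small $\delta$.

By (3.6) and (2.3), there is $b$ such that all points computed in the run lie within $b\delta$ of $1$, and all wall angles lie in $[0,b\delta]$. Choose $\delta_0$ so that $b\delta_0$ is small. Then all these points lie in $K$, and (3.4) holds. The wall angles are nondecreasing in each of the two families, so every projection lies in all earlier walls of its family, and $p'\in K'$. Lemma 3.2, applied to a sufficiently long part of the run, finishes the proof. □

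We can now assemble the example.

**Theorem 3.5.** *Let $\alpha\in(0,1]$, $\gamma\in(0,2)$, and $\theta_k\equiv\theta\in(\theta^*,1)$, where $L=1$. The SFP (3.1) in $R^6$ has nested polyhedral supersets, converging to $C$ and $Q$ in Hausdorff distance, with the following property. For a suitable $x^{-1}=x^0$, the sequence (1.3) is bounded and has both $(0,1)$ and $(0,-1)$ as cluster points. In particular, it does not converge.*

*Proof.* We proceed in stages $j=1,2,\dots$ and choose numbers $r_j\downarrow0$. Put $K_j=K(\Gamma_j,r_j)$. Stage $j$ starts from a state with the following property.

$(*)_j$ We have $K_j\subset C'$ and $K_j\times[0,\infty)\subset Q'$. If no further cuts are made, the iterates stay within distance $1$ of $K_j$ and converge to a point $p=(\xi,\zeta)\in K_j$ with $\xi\ne0$.

For $j=1$, take $r_1=1$, $x^{-1}=x^0=(e/2,0)$, and
$$C'=\{(\xi,\zeta):|\xi_i|\le\xi_5\le1\ (i\le4),\ |\zeta|\le2\},\qquad Q'=C'\times[0,\infty). \tag{3.8}$$
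Now assume $(*)_j$, and put $\rho=\|\xi\|/4$. Since $\|\xi\|\le\sqrt2\,r_j$, we have $2\rho\le r_j$.

*The sites.* Fix $\varphi_{j+1}<\varphi_-<\varphi_+<\varphi_j$, and let $\delta$ be small. Let $\Phi$ consist of the numbers $\varphi_+-3b\delta l$, $l=0,1,\dots$, that are at least $\varphi_-$. Let $\Omega$ be a maximal set of unit vectors of $e^\perp$ whose mutual distances are at least $(4b\delta/(\sin\varphi_-\cos\varphi_+))^{1/2}$.

The unit sphere of $e^\perp$ is three-dimensional. Hence the number $M$ of *sites* $(\varphi,\omega)\in\Phi\times\Omega$ satisfies
$$M\ge c\,\delta^{-1}\delta^{-3/2} \tag{3.9}$$
with $c>0$ independent of $\delta$. List the sites in order of nonincreasing $\varphi$, and let $u_1,\dots,u_M$ be the corresponding vectors $u(\varphi,\omega)$. Put $u_{M+1}=e$.

We have the identity
$$\langle u(\varphi',\omega'),v(\psi,\omega)\rangle=\sin(\varphi'-\psi)-\tfrac12\sin\varphi'\cos\psi\,\|\omega-\omega'\|^2. \tag{3.10}$$
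Suppose that the site $(\varphi',\omega')$ comes after $(\varphi,\omega)$, and let $\psi\in[\varphi-b\delta,\varphi]$. If $\varphi'<\varphi$, then (3.10) is at most $-\sin(2b\delta)\le-b\delta$. If $\varphi'=\varphi$, it is at most $b\delta-2b\delta$. Thus $B(\rho u_i,b\delta\rho)\times R$ lies in every wall that Lemma 3.4 can use at an earlier site.

Fix $\delta<\delta_0$ so small that the following also hold:

- the balls $B(\rho u_i,b\delta\rho)$, $i\le M$, lie in $\Gamma_j\cap B(0,2\rho)$;
- $\varphi_--b\delta\ge\varphi_{j+1}$, so that all the walls contain $\Gamma_{j+1}\times R$, by (3.10);
- $M\rho^2\delta^2>24$, which is possible by (3.9).

*The moves.* Put $\zeta_i=\zeta+(i-1)((-1)^j-\zeta)/M$, so that $|\zeta_{i+1}-\zeta_i|\le3/M$. Move from $p$ to $(\xi/2,\zeta)$ by Lemma 3.3(a), and then to $(\rho u_1,\zeta_1)$ by Lemma 3.3(b).

For $i=1,\dots,M$, apply Lemma 3.4 at $(\rho u_i,\zeta_i)$, and then move to $(\rho u_{i+1},\zeta_{i+1})$ by Lemma 3.3(b). The current set $K$ always has the form $K(\Gamma,r_j)$. By the choice of the sites, it contains the ball or the point required next. Condition (3.3) follows from (3.4) and $24/M<\rho^2\delta^2$.

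These moves use finitely many half-spaces. Each contains either $\Gamma_{j+1}\times R$ or a neighborhood of $S$. Choose $0<r_{j+1}<\rho$ so small that all of them contain $K_{j+1}$. Finally, use Lemma 3.3(a) to move from $(\rho e,(-1)^j)$ to
$$p^*=(r_{j+1}e,(-1)^j)$$
along $H^*=\{\xi_5\le r_{j+1}\}$, which also contains $K_{j+1}$.

By transitivity, $(K_j,p)\to(K',p^*)$ for some $K'$, along half-spaces that all contain $K_{j+1}$. By $(*)_j$, waiting makes the state $\tau$-close to $(K_j,p)$ for any prescribed $\tau$. We can therefore reach a state whose last two iterates are as near to $p^*$ as we wish, with $K_{j+1}\subset C'$ and $K_{j+1}\times[0,\infty)\subset Q'$.

*The end of the stage.* Intersect $C'$ with $H^*$, and $Q'$ with $H^*\times R$. Near $p^*$, the sets $K_{j+1}$ and $H^*$ coincide. So, as long as the iterates stay near $p^*$, the iteration is exactly that of Lemma 2.4 with $H=H^*$ and $\lambda=\alpha\max\{1,\gamma\}$. By (2.3), if the iterates start near enough, they do stay there, and they converge to a point of $K_{j+1}\cap B(p^*,r_{j+1}/2)$. This is $(*)_{j+1}$.

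The stages together define decreasing polyhedra $C_k\supset C$ and $Q_k\supset Q$. By (3.8) and the last cuts of stage $j$, their Hausdorff distances to $C$ and $Q$ are at most $\sqrt5\,r_{j+1}$ after that stage, and $r_{j+1}<r_j/2$. All iterates lie within distance $1$ of $K_1$. At the end of stage $j$ they are within $2r_{j+1}$ of $(0,(-1)^j)$. □

Adding zero coordinates gives the same conclusion for every $n\ge6$, and rescaling $A$ and $Q_k$ gives it for every $L$.

## 4. The Asymptotic Convergence in Dimension at Most Five

In $R^5$ the count (3.9) becomes $\delta^{-2}$, and the construction just fails. The next lemma shows that no other arrangement of cuts does better. It bounds the cuts that remove the current point while passing close to two solutions. We write $c_\eta$ for positive constants that depend only on $\eta$.

**Lemma 4.1.** *Let $\eta\in(0,1)$, $R>0$, and $h\ge0$. Let $D\subset R^5\times[0,\infty)$ be a closed convex set containing $(z_0,0)$ and $(z_1,0)$, where $\eta R\le\|z_1-z_0\|\le R$. For $k$ in a finite set of integers, let $e_k>0$ and $(u_k,s_k)\in R^5\times[0,\infty)$, and let*
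$$\ell_k(u,t)=\ell_k(0,0)-\langle a_k,u\rangle-r_kt,\qquad r_k\ge0.$$
*Assume that*

(1) *$\|u_k-z_0\|\le R$, $\operatorname{dist}((u_k,s_k),D)\le h$, and $\max\{\|a_k\|,r_k,s_k\}\le e_k$;*

(2) *$\ell_k\le0$ on $D$, and $\ell_k(u_j,s_j)\le0$ for all $j>k$;*

(3) *$\ell_k(u_k,s_k)\ge\eta e_k^2$, and $\ell_k(z_i,0)\ge-e_k^2$ for $i=0,1$.*

*Then $\sum_ke_k^2\le c_\eta hR$.*

*Proof.* In this proof, $\gtrsim$ and $\lesssim$ hide constants depending only on $\eta$. Since $\ell_k(u_k,s_k)-\ell_k(z_0,0)\ge\eta e_k^2$, we have $\|a_k\|R\ge\eta e_k^2$. Write
$$\frac{\ell_k(u,t)}{\|a_k\|}=\langle v_k,u\rangle-\nu_kt-g_k,\qquad\mu_k=\frac{e_k}{\|a_k\|},\qquad d_k=\mu_ke_k.$$
Then $\|v_k\|=1$, $\mu_k\ge1$, $0\le\nu_k\le\mu_k$, and $d_k\le R/\eta$.

*Classes.* Let $\Lambda$ be the line through $z_0$ and $z_1$. Assign to $k$ a class $(\mu,\nu,\rho)$ as follows:

- $\mu$ is the power of $2$ with $\mu\le\mu_k<2\mu$;
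- $\nu$ is the least multiple of $\eta\mu/2$ with $\nu\ge\nu_k$;
- $\rho$ is the least integer power of $2$ with $\rho\ge\max\{\operatorname{dist}(u_k,\Lambda),12d_k\}$.

Then
$$\nu\le3\mu,\qquad\nu s_k\le3d_k\le\frac\rho4,\qquad(\nu-\nu_k)s_k\le\frac{\eta d_k}2,\qquad\rho\le\frac{24R}\eta. \tag{4.1}$$
Fix a class. For $k$ in this class, put
$$U_k=\operatorname{conv}\big(B(u_k,\rho-\nu s_k)\cup B(z_0,\rho)\cup B(z_1,\rho)\big),$$
$$f_k(x)=\langle v_k,x\rangle-g_k-\rho,\qquad Z_k=\{x\in U_k:f_k(x)>0\}.$$
By (2) and $\nu\ge\nu_k$, we have $f_k\le0$ on $U_j$ for every later $j$ in the class. Hence the sets $Z_k$ are pairwise disjoint.

*Each $Z_k$ is large.* Consider the triangle with vertices
$$u_k+(\rho-\nu s_k)v_k,\qquad z_0+\rho v_k,\qquad z_1+\rho v_k.$$
By (3) and (4.1), $f_k\ge\eta d_k/2$ at the first vertex, and $f_k\ge-d_k$ at the other two. Shrink the triangle towards its first vertex by the factor $\eta/8$, and call the result $\Theta_k$. On $\Theta_k$ we have $f_k\ge5\eta d_k/16$. The three balls defining $U_k$ have radius at least $\rho/2$, so
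$$Z_k\supset\Theta_k+O_k,\qquad O_k=\{x\in B(-\rho v_k/2,\rho/2):\langle v_k,x\rangle\ge-\eta d_k/4\}.$$
The cap $O_k$ contains an ellipsoid with one semiaxis $\gtrsim d_k$ and four semiaxes $\gtrsim\sqrt{\rho d_k}$. Its orthogonal projections onto three-dimensional and four-dimensional subspaces therefore have volume $\gtrsim\rho d_k^2$ and $\gtrsim d_k^4$, respectively.

If $\operatorname{dist}(u_k,\Lambda)>\rho/2$, then $\operatorname{dist}(u_k-\nu s_kv_k,\Lambda)\ge\rho/4$, and $\Theta_k$ has area $\gtrsim R\rho$. Otherwise $d_k>\rho/24$, and $\Theta_k$ contains a segment of length $\gtrsim R$. Apply Fubini's theorem with fibers parallel to the triangle in the first case, and to the segment in the second. In both cases,
$$\operatorname{vol}Z_k\gtrsim R\rho^2d_k^2. \tag{4.2}$$

*Their union is small.* All the $U_k$ lie in the convex set
$$Y=\{x:\operatorname{dist}(x,\Lambda)\le2\rho,\ \|x-z_0\|\le R+\rho\},$$
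whose volume is $\lesssim R\rho^4$. The function
$$\Psi(x)=\inf\{\|x-u\|+\nu t:(u,t)\in D\}$$
is convex and vanishes at $z_0$ and $z_1$. By (2), $\Psi\ge f_k+\rho$, so $\Psi>\rho$ on $Z_k$. By (1), $\Psi\le\rho+h'$ on $U_k$, where $h'=(1+\nu)h\le4\mu h$.

The homothety with center $z_0$ and ratio $\rho/(\rho+h')$ maps $Y\cap\{\Psi\le\rho+h'\}$ into $Y\cap\{\Psi\le\rho\}$. Therefore
$$\operatorname{vol}\bigcup_kZ_k\le\left(1-\Big(\frac\rho{\rho+h'}\Big)^5\right)\operatorname{vol}Y\lesssim\mu hR\rho^3. \tag{4.3}$$

By (4.2), (4.3), and $e_k\le d_k/\mu$, the sum of $e_k^2$ over the class is $\lesssim h\rho/\mu$. For each $\mu$ there are at most $6/\eta+1$ values of $\nu$. Summing over these values and over the powers of two $\mu\ge1$ and $\rho\le24R/\eta$ proves the lemma. □

**Theorem 4.2.** *Let $n\le5$, let $m$ be arbitrary, and let $S\ne\emptyset$. Let $\{C_k\}$ and $\{Q_k\}$ be nested supersets. Suppose that $\alpha\in(0,1]$, $\gamma>0$, and $\theta\in[0,1)$ satisfy (1.5). Then, for all starting points and all $\theta_k\in[0,\theta]$, the sequence (1.3) converges to a point of $S$.*

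*Proof.* Adding zero coordinates, we may assume $n=5$. Multiplying $A$, $Q$, and $Q_k$ by $\sqrt\gamma$, we may assume $\gamma=1$. Then $\beta=\max\{1,\|A\|^2\}$ satisfies $(1+\theta)\beta<2\alpha$. Constants denoted by $c$ depend only on $\alpha,\beta,\theta$. Put
$$p^k=N_k(y^k),\qquad a_k=p^k-y^k,\qquad t_k=\operatorname{dist}(Ap^k,Q_k),$$
$$w_k=(I-P_{Q_k})Ay^k,\qquad r_k=\|w_k\|,$$
$$D_k=\{(u,t):u\in C_k,\ t\ge\operatorname{dist}(Au,Q_k)\},\qquad D=\bigcap_kD_k.$$
The sets $D_k$ are closed, convex, and decreasing, and $(p^k,t_k)\in D_k$. Also, $(u,0)\in D$ if and only if $u\in S$.

*Step 1: two inequalities.* We use a linearized form of the proximal gradient inequality of [14]. Let $b_k=\langle w_k,w_k+Aa_k\rangle$. For $(u,t)\in D_k$, the variational inequalities of the two projections give
$$\langle A^Tw_k,u-p^k\rangle+b_k\le r_kt,\qquad\langle a_k+A^Tw_k,u-p^k\rangle\ge0.$$
Hence
$$\ell_k(u,t):=b_k-\langle a_k,u-p^k\rangle-r_kt\le0\quad\text{on }D_k. \tag{4.4}$$
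From $t_k\le\|w_k+Aa_k\|$ we also get
$$2b_k\ge t_k^2+r_k^2-\beta\|a_k\|^2. \tag{4.5}$$
Define $I_k=\ell_k(p^{k-1},t_{k-1})$ for $k\ge1$, and $J_k(z)=-\ell_k(z,0)\ge0$ for $z\in S$.

We have $\alpha a_k=\Delta_{k+1}-\theta_k\Delta_k$ and $p^k=x^{k+1}+(1-\alpha)a_k$. It follows that
$$\alpha^2\|a_k\|^2\le(1+\theta)\left(\|\Delta_{k+1}\|^2+\theta\|\Delta_k\|^2\right), \tag{4.6}$$
$$2\langle a_k,p^k-p^{k-1}\rangle\ge\frac{\|\Delta_{k+1}\|^2-\theta^2\|\Delta_k\|^2}\alpha+\alpha\|a_k\|^2+(1-\alpha)\left(\|a_k\|^2-\|a_{k-1}\|^2\right).$$
Insert the last inequality and (4.5) into the definition of $2I_k$. Use $r_k^2-2r_kt_{k-1}\ge-t_{k-1}^2$, and bound the remaining term $(\beta-\alpha)\|a_k\|^2$ by (4.6). The result is
$$V_k+\sigma\|\Delta_k\|^2\le V_{k-1}+2I_k, \tag{4.7}$$
where
$$V_k=t_k^2+(1-\alpha)\|a_k\|^2+c_1\|\Delta_{k+1}\|^2,$$
$$c_1=\frac1\alpha-\frac{(\beta-\alpha)(1+\theta)}{\alpha^2}\ \ge\ \sigma=\frac{(1+\theta)(2\alpha-(1+\theta)\beta)}{\alpha^2}>0.$$

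Next, by (4.5),
$$G_k(z)=2\alpha\left(J_k(z)+b_k+\|a_k\|^2\right)-\alpha^2\|a_k\|^2\ge\alpha\left(2J_k(z)+t_k^2+r_k^2-\|a_k\|^2\right).$$
Together with (2.1) and (4.6), this gives, for $z\in S$,
$$\sum_{k=i}^M\left(\|a_k\|^2+r_k^2+t_k^2+J_k(z)\right)\le c\Big(\|x^i-z\|^2+\sum_{k=i}^{M+1}\|\Delta_k\|^2\Big). \tag{4.8}$$

*Step 2: estimates valid in every dimension.* Fix $z_0\in S$, and put
$$R_M=1+3\max_{-1\le k\le M+1}\|x^k-z_0\|,\qquad h_k=\operatorname{dist}((p^k,t_k),D).$$
For $k\le M$, we have $\|p^k-z_0\|\le R_M$, and each of $\|\Delta_{k+1}\|,\|a_k\|,r_k,t_k$ is at most $2R_M$.

We claim that $h_k=o(R_k)$. If $R_k$ is bounded, this holds because all cluster points of $(p^k,t_k)$ lie in $D$. If $R_k\to\infty$, consider any subsequence along which $(p^k-z_0,t_k)/R_k$ has a limit $\bar w$. Since the $D_k$ are closed, convex, and decreasing,
$$(z_0,0)+s\bar w\in D\quad\text{for all }s\ge0. \tag{4.9}$$
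Taking $s=R_k$ gives $h_k=o(R_k)$ along this subsequence, which proves the claim.

By (4.4), $(I_k)_+\le(\|a_k\|+r_k)h_{k-1}=o(R_k^2)$. Fix $T\geq 1$, and let $M\to\infty$. Summing (4.7) over $M-T\le k\le M$ and then using (4.8) gives
$$\sum_{k=M-T}^MV_k\le(c+o(1))R_M^2.$$
Some $k$ in this range thus has $V_k\le(c/T+o(1))R_M^2$. By (4.7), the same bound holds for $V_M$. As $T$ is arbitrary, $V_M=o(R_M^2)$, and so
$$t_M=o(R_M),\qquad\|p^M-x^{M+1}\|=o(R_M). \tag{4.10}$$

*Step 3: use of the dimension.* Let $\eta\in(0,1)$ and $R\ge R_M$, and suppose that $z_1\in S$ satisfies $\eta R\le\|z_1-z_0\|\le R$. Put $X_M=\sum_{k=1}^M\|\Delta_k\|^2$ and
$$e_k^2=\|a_k\|^2+r_k^2+t_{k-1}^2+\|p^k-p^{k-1}\|^2+J_k(z_0)+J_k(z_1).$$
Then $I_k\le ce_k^2$. By (4.8), $\sum_{k=1}^Me_k^2\le c(R^2+X_M)$.

Apply Lemma 4.1 to the indices $1\le k\le M$ with $I_k>\eta e_k^2$, taking $(u_k,s_k)=(p^{k-1},t_{k-1})$. Hypotheses (1) and (3) hold with $h=\max_{k\le M}h_k$. Hypothesis (2) follows from (4.4) and nestedness, since $(p^{j-1},t_{j-1})\in D_{j-1}\subset D_k$ for $j>k$. Summing (4.7) now gives
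$$\sigma X_M\le V_0+c\eta(R^2+X_M)+c\,c_\eta R\max_{k\le M}h_k.$$
There is therefore $\eta_0>0$, depending only on $\alpha,\beta,\theta$, such that for $\eta\le\eta_0$,
$$X_M\le c\Big(V_0+\eta R^2+c_\eta R\max_{k\le M}h_k\Big). \tag{4.11}$$

*Step 4: boundedness.* Suppose that $R_M\to\infty$, and consider only those $M$ for which $R_M=1+3\|x^{M+1}-z_0\|$. By (4.10), along a further subsequence, $(p^M-z_0,t_M)/R_M\to(w,0)$ with $\|w\|=1/3$. By (4.9), $z_1=z_0+R_Mw$ belongs to $S$.

Use (4.11) with $R=R_M$ and a fixed $\eta\le\min\{\eta_0,1/3\}$. Since $\max_{k\le M}h_k=o(R_M)$, inequality (2.1) yields
$$\frac{(R_M-1)^2}9=\|x^{M+1}-z_0\|^2\le c\eta R_M^2+o(R_M^2).$$
This is false for small $\eta$. Thus $\{x^k\}$ is bounded.

*Step 5: convergence.* By (4.10) and $h_k\to0$, every cluster point of $\{x^k\}$ lies in $S$. If $S=\{z_0\}$, we are done. Otherwise, choose $z_1\in S$ with $0<\|z_1-z_0\|\le1$. Apply (4.11) with $R=\sup_MR_M$ and a sufficiently small $\eta$ to obtain $\sum_k\|\Delta_k\|^2<\infty$. By Lemma 2.3, $\|x^k-z\|$ converges for every $z\in S$. Taking $z$ to be a cluster point completes the proof. □

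Lemma 2.2 and Theorems 3.5 and 4.2 give the following classification.

**Corollary 4.3.** *Let $\alpha=1$, $\gamma=1/L$, and $\theta_k\equiv\theta\in[0,1)$ with $\theta\ne\sqrt5-2$. Then (1.3) converges for all consistent SFPs in $R^n$ (with $m$ arbitrary), all nested supersets, and all starting points if and only if $n\le5$ or $\theta<\sqrt5-2$.*

*Remark 1.* With exact sets, (4.4) gives $I_k\le0$. Then (4.7), Lemma 2.3, and Step 2 yield convergence under (1.5) in every dimension. So, when $\theta>\theta^*$ and (1.5) both hold, the failure in Theorem 3.5 needs inertia and perturbation together.

*Remark 2.* Nestedness cannot be dropped from Theorem 4.2. If cuts may be discarded, remove the walls after each fast move and use a single site $M$ times. The proof of Theorem 3.5 then works with $\xi\in R^2$. For every $\theta\in(\theta^*,1)$, it gives a nonconvergent sequence in $R^3$, with supersets that converge in Hausdorff distance.

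*Remark 3.* We have not decided the boundary case $\theta=\theta^*$ for $n\ge6$. Nor do we claim that (1.5) is necessary for $n\le5$ when $\alpha<1$ or $\gamma L>1$.
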